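# APPROXIMATE SET CONTAINMENT CHARACTERIZATION WITH FEW DUAL DIRECTIONS FOR BOUNDED QUASICONVEX SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual characterizations of set containment are restricted to finitely many directions, chosen once for all right-hand sides of a system of $m$ strict or weak quasiconvex inequalities on the unit ball of $\mathbb R^n$. For fixed $n\ge2$ and $m$, the worst-case number of directions needed for a small error $\varepsilon$ is estimated. If $m\ge2$ and no interior point is assumed, its order is exactly $\varepsilon^{-\max\{n/2,\,n-2\}}$. If only feasible sets containing a ball of small radius $\rho$ are considered and $m\ge n/2-1$, the order is determined up to a factor $\log^2(1/\varepsilon)$. If each constraint is dualized separately and $m\ge n$, the order is exactly $(\rho\varepsilon)^{-n/2}$.

*Key words and phrases.* set containment, quasiconvex constraints, quasiconjugate function, polyhedral approximation, lower bound.

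## 1. Introduction

A dual characterization of set containment replaces an inclusion $A\subset B$, where $A$ is the solution set of a system of inequalities, by a condition on a dual set. Mangasarian [10] gave such characterizations for finite linear and convex systems, Jeyakumar [9] for infinite convex systems, and Goberna, Jeyakumar and Dinh [5] for convex systems with strict inequalities.

Suzuki [15] treated strict and weak quasiconvex inequalities. For closed convex and reverse convex sets $B$, he assumed that $A$ has an interior point, and described the dual set by the semiconjugates of the constraints. Using a theorem of Penot and Volle [14], he also generated this set from multiples of fixed vectors and derived a dual problem. These vectors need not change with the right-hand sides, but in general there are infinitely many of them. We ask how far their number can be reduced when only containments with a margin $\varepsilon$ have to be recognized, and how the answer depends on the interior assumption.

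For one right-hand side the question is classical. By Dudley [3] and Bronshtein and Ivanov [2], the order is $\varepsilon^{-(n-1)/2}$; see [1, 12] for refinements. At the other extreme, a net on the sphere of size $O(\varepsilon^{1-n})$ serves all convex subsets of the unit ball. More recently, Houska, Müller and Villanueva [8] studied universal polytope templates, and Park and Kim [13] approximated one Lipschitz quasiconvex function by a finite maximum of quasi-affine functions. We know of no published bound better than $O(\varepsilon^{1-n})$ for general quasiconvex systems whose right-hand sides vary independently.

In this paper, we consider $m$ quasiconvex constraints on the unit ball, with $n$ and $m$ fixed, and all feasible sets which contain a ball of radius $\rho\ge0$. Put

$$
\Phi_q=\min\left\{\rho^{-(q+1)/4}\varepsilon^{-(2n-q)/4},\ \varepsilon^{-(n-q-1)}\right\},\qquad
\Phi=\max\left\{\varepsilon^{-n/2},\Phi_1,\dots,\Phi_{n-1}\right\},
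$$

where a negative power of $0$ is $\infty$. We show that $O(\Phi\log^2(2/\varepsilon))$ directions suffice. For small $\varepsilon$ and $\rho$, and $m\ge n/2-1$, we construct systems which need a constant multiple of $\Phi$ directions. For $\rho=0$ and every $m\ge2$, the exact order is $\varepsilon^{-\max\{n/2,n-2\}}$. Thus the interior assumption has no effect on the order if $n\le4$. If $n\ge5$ and $m\ge2$, the exponent starts to grow at $\rho=\varepsilon^{1/2}$ and reaches $n-2$ at $\rho=\varepsilon^{n-7/2}$. If the dual vectors must come from the individual constraints, as the generators in [15] do, the order is $(\rho\varepsilon)^{-n/2}$ for $m\ge n$.

Our upper bounds use several ideas from the approximation of one convex body: addition of a unit ball [2, 3], packings of Macbeath regions [4], a volume product relating primal and dual caps [1, 12], and Rogers' random choice followed by correction, as used in [12].

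## 2. Notation and Preliminaries

Throughout, $n\ge2$, $0<\varepsilon\le1$ and $0\le\rho\le1$. The letters $c,C$ denote positive constants which depend only on $n$ and $m$ and may change from line to line. Let $\mathbb B$ be the closed Euclidean unit ball. For a nonempty set $S$ and a finite set $U\subset\mathbb R^n\setminus\{0\}$, define

$$
h_S(u)=\sup_{x\in S}\langle u,x\rangle,\qquad S^*=\{v\mid h_S(v)\le1\},
$$
$$
S_\varepsilon=\operatorname{cl}S+\varepsilon\mathbb B,\qquad S^U=\{x\mid \forall u\in U,\ \langle u,x\rangle\le h_S(u)\}.
$$

A chain is a family of sets totally ordered by inclusion. For $f:\mathbb R^n\to[-\infty,\infty]$, we write $L(f,\diamond,\beta)=\{x\mid f(x)\diamond\beta\}$. The $\lambda$-quasiconjugate [6] of $f$ is

$$f^\nu_\lambda(v)=\lambda-\inf\{f(x)\mid\langle v,x\rangle\ge\lambda\}.$$

**Definition 1.** A system of size $m$ consists of quasiconvex functions $f_1,\dots,f_m$ equal to $\infty$ outside $\mathbb B$. A feasible set is a nonempty set $A=L_1\cap\dots\cap L_m$, where $L_i$ is $L(f_i,\le,\beta_i)$ or $L(f_i,<,\beta_i)$ for some $\beta_i\in\mathbb R$. It is $\rho$-thick if it contains a closed ball of radius $\rho$.

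**Definition 2.** $N(m,\varepsilon,\rho)$ is the least $N$ such that every system of size $m$ admits a set $U$ of at most $N$ vectors with $A^U\subset A_\varepsilon$ for all $\rho$-thick feasible sets $A$. For $\rho>0$, $N'(m,\varepsilon,\rho)$ is defined in the same way with $\bigcap_iL_i^U$ in place of $A^U$.

Both numbers are nondecreasing in $m$ and nonincreasing in $\varepsilon$ and $\rho$. The strict and weak level sets of one function form a chain of convex sets, and our upper bounds use nothing else about the functions. Hence infinitely many constraints with a common right-hand side may be counted as one.

We use three standard facts.

First, by John's theorem [11, Section 13.4], every nonempty compact convex set $T$ satisfies $y+Z\subset T\subset y+nZ$ for a point $y$ and a possibly flat ellipsoid $Z$ centered at $0$. We can take $y=0$ if $T=-T$. Consequently,

$$g_1,\dots,g_n\in T-T\quad\Longrightarrow\quad\operatorname{vol}T\ge c\,|\det(g_1,\dots,g_n)|.\tag{1}$$

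Second, let $\Omega$ be an ellipsoid and $0<v\le\operatorname{vol}\Omega$. There is a set of at most

$$C\,\frac{\operatorname{vol}\Omega}{v}\log\frac{2\operatorname{vol}\Omega}{v}\tag{2}$$

points which meets every convex body in $\Omega$ of volume at least $v$. This follows from John's theorem and the net theorem of Haussler and Welzl [7] applied to ellipsoids; see [11, Chapter 10].

Third, for a centered ellipsoid $G$, a unit vector $u$ and $0<s\le1$, put

$$\operatorname{cap}_u(G,s)=\{g\in G\mid\langle u,g\rangle\ge(1-s)h_G(u)\}.$$

By a linear reduction to the ball,

$$\operatorname{cap}_u(G,s)-\operatorname{cap}_u(G,s)\ \supset\ sG\ \cup\ \sqrt s\,(G\cap u^\perp).\tag{3}$$

**Proposition 1.** Let $s>0$.

(i) For every chain $\mathcal L$ of nonempty convex subsets of $\mathbb B$, there is a finite chain $\mathcal K$ of convex bodies in $\mathbb B$ such that each $L\in\mathcal L$ satisfies $L\subset K\subset L+s\mathbb B$ for some $K\in\mathcal K$.

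(ii) If $L_i\subset\mathbb B$ are convex and $A=\bigcap_iL_i\supset a+\rho\mathbb B$ with $\rho>0$, then
$$\bigcap_i(L_i+s\mathbb B)\subset A+\frac s\rho(A-a)\subset A+\frac{2s}\rho\mathbb B.$$

*Proof.* (i) By total boundedness, there are finitely many $L_0\in\mathcal L$ such that every member of $\mathcal L$ has Hausdorff distance less than $s/2$ from one of them. Take the sets $(\operatorname{cl}L_0+\frac s2\mathbb B)\cap\mathbb B$.

(ii) Intersect the inclusions $L_i+s\mathbb B\subset a+(1+s/\rho)(L_i-a)$. $\square$

For $x\in K$, let $M_K(x)=(K-x)\cap(x-K)$ be the centered Macbeath region. The next proposition adapts the packing argument of [4] to a chain.

**Proposition 2.** Let $\mathcal P$ be a set of pairs $(K,x)$, where $x\in K$ and $K$ belongs to a finite chain of convex bodies in $2\mathbb B$. Assume that the volumes of the sets $M_K(x)$ are bounded away from $0$. Then there is a finite subset $\mathcal P_0$ with $\sum_{\mathcal P_0}\operatorname{vol}M_K(x)\le C$ such that, for each $(K,x)\in\mathcal P$, some $(K',x')\in\mathcal P_0$ satisfies

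$$K\subset K',\qquad M_K(x)\subset2M_{K'}(x'),\qquad x-x'\in\tfrac1{10}M_{K'}(x').$$

*Proof.* Put $s=1/30$. Go through the chain from its largest member to its smallest. At each member $K$, keep selecting pairs $(K,x)$ for which $x+sM_K(x)$ is disjoint from all sets selected so far. A volume comparison shows that the process stops and gives the bound on the sum.

For any pair $(K,x)$, the set $x+sM_K(x)$ meets a selected set $x'+sM_{K'}(x')$ with $K'\supset K$. At a common point $y=x'+sw$, where $w\in M_{K'}(x')$, we have

$$(1-s)M_K(x)\subset M_K(y)\subset M_{K'}(y)\subset(1+s)M_{K'}(x').$$

The first inclusion follows from convexity. The last follows from

$$x'\pm\frac z{1+s}=\frac{(y\pm z)+s(x'-w)}{1+s}.$$

Hence $M_K(x)\subset2M_{K'}(x')$ and $x-x'\in3sM_{K'}(x')$. $\square$

**Definition 3.** Let $A\subset\mathbb B$ be nonempty, compact and convex. A test for $A$ is a point $x$ at distance $\varepsilon$ from $A$. Let $x-\varepsilon e$ be its nearest point in $A$, and put

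$$T=\{z\in\operatorname{co}(A\cup\{x\})\mid\langle e,x-z\rangle\le\varepsilon/2\}.$$

Choose $y+Z\subset T\subset y+nZ$ by John's theorem, and put

$$\delta=\frac{\varepsilon}{20n},\qquad D=e+(\delta Z^*\cap\mathbb B).$$

A vector $u$ *cuts* the test if $\langle u,z\rangle>h_A(u)$ for some $z\in T$, or equivalently for $z=x$.

Note that $T\cap A=\emptyset$, and that $T$, $Z$ and $D$ lie in $2\mathbb B$. If every test for $A$ is cut by a member of $U$, then $A^U\subset A_\varepsilon$ by convexity.

**Proposition 3.** For every test, the following statements hold.

(i) $h_Z(e)\le\varepsilon/4$, and $\dfrac{\varepsilon(x-z)}{4n\langle e,x-z\rangle}\in Z$ for all $z\in A$. In particular, $\frac{\varepsilon}{4n}e\in Z$.

(ii) If $A$ contains a ball of radius $s$ on which $\langle e,x-\cdot\rangle\le\ell$, then $Z\supset\frac{s\varepsilon}{4n\ell}\mathbb B$.

(iii) $\langle p,y\rangle\ge h_A(p)+\varepsilon/4$ for all $p\in D$. So every member of $D$ cuts the test.

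*Proof.* The width of $T$ in the direction $e$ is $\varepsilon/2$. For $z\in A$, we have $\langle e,x-z\rangle\ge\varepsilon$. So $T$ contains both $x$ and $x-\varepsilon(x-z)/(2\langle e,x-z\rangle)$. Since $T-T\subset2nZ$, we get (i). Statement (ii) follows because $Z$ is convex and symmetric.

For $p\in D$ and $z\in A$, (i) gives $|\langle p-e,x-z\rangle|\le\langle e,x-z\rangle/5$. Hence $\langle p,x-z\rangle\ge4\varepsilon/5$. Also $\langle p,x-y\rangle\le\varepsilon/2+n\delta=11\varepsilon/20$. Subtraction gives (iii). $\square$

## 3. Containment characterized by few dual directions

In this section, we prove the upper bounds. We begin by explaining what $N$ and $N'$ measure.

Suppose that a feasible set $A=\bigcap_iL_i$ has an interior point, and move the origin there. This does not affect the directions. Then

$$
(A^U)^*=\operatorname{co}\left(\{0\}\cup\left\{\frac u{h_A(u)}\ \Big|\ u\in U\right\}\right),
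$$
$$
\Big(\bigcap_iL_i^U\Big)^*=\operatorname{co}\left(\{0\}\cup\left\{\frac u{h_{L_i}(u)}\ \Big|\ u\in U,\ i\le m\right\}\right).
$$

The first set is obtained by sampling the whole dual set $A^*$ of [15, Theorems 8 and 13] along finitely many rays. The second samples the dual set of each constraint separately, and is a finite version of the set in [15, Section 5].

**Theorem 1.** Let $0\in\operatorname{int}A$, and let $S$ be $A^U$ or $\bigcap_iL_i^U$. Then the following conditions are equivalent.

(i) $S\subset A_\varepsilon$.

(ii) For every upper semicontinuous quasiconvex function $k$ and $\gamma\in\mathbb R$ with $A_\varepsilon\subset L(k,\ge,\gamma)$,
$$0\in S^*+L(k^\nu_{-1},\le,-1-\gamma).\tag{4}$$

(iii) Condition (ii) holds for linear functions $k$.

Moreover, (4) always implies $A\subset L(k,\ge,\gamma)$.

*Proof.* Relation (4) says that, for some $v\in S^*$, we have $k\ge\gamma$ on $\{x\mid\langle v,x\rangle\le1\}$. This implies $S\subset L(k,\ge,\gamma)$. The converse follows, as in [15], by separating $S$ from the open convex set $L(k,<,\gamma)$, or by taking $v=0$ if that set is empty.

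Hence (i) implies (ii), which implies (iii). Finally, (iii) says that every closed halfspace containing $A_\varepsilon$ contains $S$, which is (i). $\square$

The following estimate for one chain is used in all our upper bounds.

**Proposition 4.** For every chain $\mathcal L$ of nonempty convex subsets of $\mathbb B$, there is a set $U$ of at most $C\varepsilon^{-n/2}$ vectors with $L^U\subset L_\varepsilon$ for all $L\in\mathcal L$.

*Proof.* It is enough to obtain the error $C\varepsilon$ for $\varepsilon\le1/2$. By Proposition 1, we may consider a finite chain of convex bodies $K$. It then suffices to cut all tests for the sets $A=\frac12K+\varepsilon\mathbb B$. For such a test, $A\supset x-2\varepsilon e+\varepsilon\mathbb B$. Proposition 3(ii) gives $Z\supset\delta\mathbb B$, and therefore

$$\operatorname{vol}D\ge c\varepsilon^n/\operatorname{vol}Z.$$

Apply Proposition 2 to the pairs $(A_\varepsilon,y)$. For each selected pair $(A'_\varepsilon,y')$, fix a corresponding test, with sets $Z'$ and $D'$. Put $M'=M_{A'_\varepsilon}(y')$. Since $Z'\subset M'$,

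$$\sum\frac1{\operatorname{vol}D'}\le C\varepsilon^{-n}.$$

Choose $J=\lceil\varepsilon^{-n/2}\rceil$ independent uniform points of $2\mathbb B$. Since $(1-t)^J\le1/(Jt)$ for $0<t\le1$, the expected number of sets $D'$ which they miss is at most $C\varepsilon^{-n}/J$. Adding one point from each missed set, we obtain at most $C\varepsilon^{-n/2}$ vectors meeting every $D'$.

Take any test, the selected pair assigned to it, and $p\in D'$. By Proposition 3(iii),

$$h_{M'}(p)\le h_{A'}(p)+\varepsilon|p|-\langle p,y'\rangle\le2\varepsilon.$$

Since $y-y'\in\frac1{10}M'$, we get $\langle p,y\rangle\ge h_{A'}(p)+\varepsilon/4-\varepsilon/5>h_A(p)$. $\square$

For separately dualized constraints, this gives the following bound.

**Theorem 2.** If $\rho>0$, then $N'(m,\varepsilon,\rho)\le C(\rho\varepsilon)^{-n/2}$.

*Proof.* Apply Proposition 4 to each constraint with error $\rho\varepsilon/4$, and then use Proposition 1(ii) with $s=\rho\varepsilon/2$. $\square$

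Next, we allow vectors from the whole dual set and assume no interior point.

**Theorem 3.** $N(m,\varepsilon,0)\le C(\varepsilon^{-n/2}+\varepsilon^{2-n})$.

*Proof.* Let $U_1$ be the union of the sets given by Proposition 4 for the $m$ constraints, with error $\varepsilon/(8n)$. Consider a test for the closure of a feasible set $A=\bigcap_iL_i$. The point $y$ lies outside some $L=L_i$, so $\langle u,y\rangle\ge h_L(u)$ for a unit vector $u$. Put

$$\eta=\langle u,y\rangle-h_L(u)+h_Z(u).$$

If $\eta>\varepsilon/(8n)$, then some point of $y+Z$ has distance greater than $\varepsilon/(8n)$ from $L$. Hence a member of $U_1$ cuts the test.

Let $\eta\le\varepsilon/(8n)$. Proposition 3(i) gives $|\langle u,e\rangle|\le4n\eta/\varepsilon\le1/2$. So every unit vector of the plane $\Pi=\operatorname{span}\{u,e\}$ is a combination of $u$ and $e$ with coefficients of modulus at most $2$. Thus

$$|\langle u,e\rangle|\le\tfrac12,\qquad h_Z(p)\le\varepsilon|p|\quad(p\in\Pi).\tag{5}$$

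Put $s=1/(40n^2)$. Let $U_2$ consist of the nonzero points of $2\mathbb B$ which have some two coordinates in $s\mathbb Z$ and the others in $s\varepsilon\mathbb Z$. It has at most $C\varepsilon^{2-n}$ members.

Take two coordinates for which the $2\times2$ minor of a basis of $\Pi$ has largest modulus. By Cramer's rule, $\Pi$ has a basis which is the standard basis in these coordinates and has all entries in $[-1,1]$. Hence we can round these two coordinates of $e$ to $s\mathbb Z$ by adding some $p_1\in\Pi$ with $|p_1|\le s\sqrt n$. We round the other coordinates to $s\varepsilon\mathbb Z$ by adding some $p_2$ with $|p_2|\le s\varepsilon\sqrt n/2$. Then

$$h_Z(p_1+p_2)\le\varepsilon|p_1|+2|p_2|\le\delta.$$

So $e+p_1+p_2\in U_2\cap D$, and this vector cuts the test. $\square$

In the last theorem of this section, the radius $\rho$ is arbitrary. To each test we attach, besides $D$, a convex set $R$ whose points also produce cutting vectors. We show that one of these two sets has volume at least $c/\Phi$.

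**Theorem 4.** $N(m,\varepsilon,\rho)\le C\,\Phi\log^2(2/\varepsilon)$.

*Proof.* If $\rho<\varepsilon^n$, then $\Phi_1=\varepsilon^{2-n}$ and Theorem 3 applies. Let $\rho\ge\varepsilon^n$. By Proposition 1 with $s=\rho\varepsilon$, at the cost of tripling the error, we may replace the constraints by finite chains $\mathcal K_1,\dots,\mathcal K_m$ of convex bodies in $\mathbb B$.

Consider a test for $A=\bigcap_iK_i\supset a+\rho\mathbb B$, where $K_i\in\mathcal K_i$. Let $K$ be a set $K_i$ farthest from $y$. Let $u$ be the unit vector pointing to $y$ from its nearest point in $K$, and put

$$\eta=\operatorname{dist}(y,K)+h_Z(u),\qquad \ell=\max_{z\in A}\langle e,x-z\rangle\le3.$$

As in Theorem 3, $C\varepsilon^{-n/2}$ vectors cut all tests with $\eta>\varepsilon/(8n)$. We consider only the remaining tests, for which (5) holds. Let $e_0\in\Pi$ be a unit vector orthogonal to $e$, so that $|\langle u,e_0\rangle|\ge1/2$. By Proposition 3(ii),

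$$\ell\eta\ge\frac{\rho\varepsilon}{4n}.\tag{6}$$

*Step 1.* For each $i$, we construct a finite family of pairs $(\Omega,G)$, where $\Omega$ is an ellipsoid and $G$ is a centered ellipsoid or $\{0\}$, with

$$\sum\operatorname{vol}\Omega\le C\log(2/\varepsilon).\tag{7}$$

It will have the following property. For each test with $K=K_i$, there are a pair $(\Omega,G)$ and $s\in(0,1]$ with $sh_G(u)\le\eta/4$ such that

$$R=y+\operatorname{cap}_u(Z,\tfrac14)+\operatorname{cap}_u(\mathbb B,\tfrac\eta4)+\operatorname{cap}_u(G,s)$$

satisfies

$$R\subset\Omega,\qquad \eta\langle e,g\rangle\ge c\rho\varepsilon^{3/2}\ \text{ for some }g\in R-R.\tag{8}$$

If $\operatorname{dist}(y,K)>\rho$, then $\eta>\rho$. We take $(\Omega,G)=(3\mathbb B,\{0\})$ and $g=\varepsilon e/(16n)$.

Let $\operatorname{dist}(y,K)\le\rho$. By the choice of $K$ and Proposition 1(ii), $y\in A+(A-a)$. Since $y\in T$, we can write $y=(1-t)x+tz$ with $z\in A$ and $t\le1/2$. It follows that $\langle u,x\rangle>h_K(u)$ and $x-z\in4(A-A)$. Therefore

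$$T\subset A+4(A-A).\tag{9}$$

Put $\omega=\eta/\varepsilon\le1$. By Proposition 3(i), $|\langle u,x-z\rangle|\le12n\omega$ for all $z\in A$. Hence

$$\Gamma=\{p\in K+\mathbb B\mid\langle u,p\rangle\ge h_K(u)+1-13n\omega\}\supset A+\operatorname{cap}_u(\mathbb B,\omega).$$

Let $p_\Gamma$ be the center given by John's theorem for $\Gamma$, and put $M=M_{K+\mathbb B}(p_\Gamma)$. Then

$$\Gamma\subset p_\Gamma+nM,\qquad h_M(u)\le13n\omega,\qquad c\rho^n\le\operatorname{vol}M\le C.$$

Divide the pairs $(K+\mathbb B,p_\Gamma)$ into $O(\log(2/\varepsilon))$ classes, in each of which $\operatorname{vol}M$ varies by a factor of at most $2$. Apply Proposition 2 to every class. Let $p'$ and $M'$ be the selected center and region assigned to our test. Then $M\subset2M'$ and $\operatorname{vol}M'\le2\operatorname{vol}M$.

These relations imply $M'\subset CM$. Indeed, if $2M'$ has a point whose norm with respect to $M$ is $t$, then it contains $\lfloor t\rfloor+1$ nonoverlapping translates of $\frac12M$.

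Choose a centered ellipsoid $G$, depending only on $M'$, with $G\subset M'\subset nG$. Then

$$h_G(u)\le C\omega,\qquad\Gamma\subset p'+CG,\qquad (A-A)\cup\omega\mathbb B\subset\Gamma-\Gamma\subset CG.$$

So we may take $s=c\varepsilon$. By (9), $R\subset\Gamma+4(\Gamma-\Gamma)+G\subset p'+CG$. We take this last set as $\Omega$. Proposition 2 gives (7).

To find $g$, take $v\in x-A$ with $\langle e,v\rangle=\ell$. By (9), $v\in CG$. Since $|\langle u,v\rangle|\le12n\omega$, the vector

$$v'=v-\frac{\langle u,v\rangle}{\langle u,e_0\rangle}e_0$$

belongs to $C(G\cap u^\perp)$, and $\langle e,v'\rangle=\ell$. By (3), $g=c\sqrt\varepsilon\,v'$ belongs to $R-R$. Now (6) gives (8).

*Step 2.* We estimate the volumes of $D$ and $R$. Let $e_1,\dots,e_{n-2}$ be orthonormal axes of the projection of $Z$ onto $\Pi^\perp$, and let $\zeta_j=h_Z(e_j)$ be its semiaxes. By (5) and (1),

$$\operatorname{vol}D\ge c\prod_{j=1}^{n-2}\min\{1,\varepsilon/\zeta_j\}.$$

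For each $j\ge1$, the set $Z$ has a point $z=\zeta_je_j+\alpha e+\alpha_0e_0$. Proposition 3(i) gives $|\alpha|\le\varepsilon/4$, and so $\alpha e\in nZ$. Hence

$$|\alpha_0|\le2|\langle u,z-\alpha e\rangle|\le2(n+1)\eta.$$

Thus $\zeta_je_j\in C(Z+\eta\mathbb B)$.

By (3), $R-R$ contains $\frac14(Z+\eta\mathbb B)$ and $\frac12\sqrt\eta\,e_j$. It therefore contains the $n$ vectors $g$, $\frac\eta4e_0$ and $c\max\{\zeta_j,\sqrt\eta\}e_j$ for $1\le j\le n-2$. All of them except $g$ are orthogonal to $e$. By (1), (6) and (8),

$$\operatorname{vol}R\ge c\rho\varepsilon^{3/2}\prod_{j=1}^{n-2}\max\{\zeta_j,\sqrt{\rho\varepsilon}\}.$$

Let $q-1$ be the number of indices $j$ with $\zeta_j\le\varepsilon$. Then $\operatorname{vol}D\ge c\varepsilon^{n-q-1}$, and

$$\operatorname{vol}R\cdot\operatorname{vol}D\ge c\rho\varepsilon^{3/2}(\rho\varepsilon)^{(q-1)/2}\varepsilon^{n-q-1}=c\rho^{(q+1)/2}\varepsilon^{n-q/2}.$$

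Consequently,

$$\max\{\operatorname{vol}R,\operatorname{vol}D\}\ge c/\Phi_q\ge c/\Phi.\tag{10}$$

*Step 3.* By (2), we can put into $U$ at most $C\Phi\log(2/\varepsilon)$ vectors which meet every set $D$ of volume at least $c/\Phi$.

Next, for each $i$ and each pair $(\Omega,G)$, choose by (2) a set of points meeting every convex body in $\Omega$ of volume at least $c/\Phi$. By (7), there are at most $C\Phi\log^2(2/\varepsilon)$ such points in all. For each point $p$, take the largest $K'\in\mathcal K_i$ with $p\notin K'+\mathbb B+G$, if there is one. Put into $U$ a vector $u'$ with $\langle u',p\rangle>h_{K'+\mathbb B+G}(u')$.

If a test is not yet cut by a member of $D$, then by (10) its set $R$ contains a point $p$ chosen for its pair $(\Omega,G)$. The definition of $R$ gives

$$\langle u,p\rangle\ge h_K(u)+1+h_G(u)+\eta/4.$$

So $p\notin K+\mathbb B+G$. Hence $K'$ exists and contains $K$. Write $p=z+b+b'$ with $z\in T$, $b\in\mathbb B$ and $b'\in G$. Then $\langle u',z\rangle>h_{K'}(u')\ge h_A(u')$, so $u'$ cuts the test. $\square$

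## 4. Containment requiring many dual directions

In this section, we construct systems which show that the preceding bounds cannot be substantially improved. All constraints are understood to be $\infty$ outside $\mathbb B$. We start with circular cones.

**Theorem 5.** For $0<\varepsilon,\rho\le c$,
$$N(1,\varepsilon,\rho)\ge c\varepsilon^{-n/2},\qquad N'(n,\varepsilon,\rho)\ge c(\rho\varepsilon)^{-n/2}.$$

*Proof.* Write points as $(y,t)\in\mathbb R^{n-1}\times\mathbb R$. Fix $0\le s\le1/16$ and a small $\eta>0$. For $\beta\in[1/16,1/8]$ and a unit vector $\theta\in\mathbb R^{n-1}$ with nonnegative coordinates, put

$$f_n(y,t)=\frac{|y|+st}{2+t},\qquad L_\beta=L(f_n,\le,\beta),\qquad x=((2\beta+\eta)\theta,0).$$

Suppose that $u=(a,b)$ satisfies $\langle u,x\rangle>h_{L_\beta}(u)$. Since $0\in L_\beta$, we may normalize $|a|=1$. The two points $((2\beta\pm(\beta-s)/2)a,\pm1/2)$ belong to $L_\beta$. So

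$$(2\beta+\eta)\langle a,\theta\rangle>2\beta+\tfrac12|\beta-s+b|.$$

This gives $|\beta-s+b|<2\eta$ and $|\theta-a|<4\sqrt\eta$. One vector therefore serves at most a fraction $C\eta^{n/2}$ of the pairs $(\beta,\theta)$. Hence $c\eta^{-n/2}$ vectors are needed to separate all these points from their level sets.

For the first bound, take $s=0$ and $\eta=2\varepsilon$. Then $L_\beta\supset\frac1{16}\mathbb B$ and $\operatorname{dist}(x,L_\beta)\ge\eta/\sqrt{1+\beta^2}>\varepsilon$.

For the second, take $s=\rho$ and $\eta=4\rho\varepsilon$, and add the constraints $f_i(y,t)=-y_i/(2+t)$ for $i<n$. Put $\beta'=\beta+\eta/2$, and consider the feasible set

$$A=\{(y,t)\in L_\beta\mid\forall i<n,\ y_i\ge\beta'\theta_i(2+t)\}.$$

On $A$ we have $|y|\ge\beta'(2+t)$, and hence $\rho t\le-\eta/2$. So $\operatorname{dist}(x,A)\ge2\varepsilon$.

At the point $(\frac32\beta'\theta,-\frac12)$, the inequality $|y|+\rho t\le\beta(2+t)$ has slack at least $\rho/4$. Adding $c\rho$ to each $y_i$ shows that $A$ is $c\rho$-thick.

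The point $x$ satisfies the first $n-1$ constraints, so it can be excluded only by $L_\beta^U$. Thus $N'(n,\varepsilon,c\rho)\ge c(\rho\varepsilon)^{-n/2}$, and we rescale $\rho$. $\square$

In our main construction, one constraint is quasiconvex and the other $q$ are bounds on single coordinates. The bounds select a slice of a level set. We arrange that different slices have nearly flat pieces with different normals.

**Theorem 6.** Let $q\ge1$ and $2q+3\le n$. For $0<\varepsilon\le c$ and $0\le\rho\le c$,
$$N(q+1,\varepsilon,\rho)\ge c\,\Phi_q.$$

*Proof.* By monotonicity and rescaling, it is enough to prove $N(q+1,c\varepsilon,c\rho)\ge c\Phi_q$ for $\rho>0$. Put

$$d=n-q-1\ge q+2,\qquad \eta=\rho\varepsilon.$$

Write points as $(w,z,t)\in\mathbb R^q\times\mathbb R\times\mathbb R^d$, where $w=(w_0,w')$ and $w'=(w_1,\dots,w_{q-1})$. Let $b>0$ be a sufficiently small constant depending on $n$, and let $\varepsilon\le b^2$. We shall choose $r\in[\sqrt\varepsilon,b]$ with $b/r$ an integer.

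*Step 1. The system.* Take $\alpha_0,\dots,\alpha_q\in[0,1/(4n)]^d$ and $\tau\in[0,r)^d$. For integers $l\ge0$, define

$$\tau_l(w)=\tau+\frac\varepsilon r\Big(l\alpha_0+\frac1{\sqrt\eta}\sum_{i=1}^{q-1}w_i\alpha_i\Big),$$

$$\psi_l(w,t)=\max_{v\in\tau_l(w)+r\mathbb Z^d}\Big(\langle v,t\rangle-\frac{|v|^2}2\Big)=\frac{|t|^2}2-\frac12\operatorname{dist}(t,\tau_l(w)+r\mathbb Z^d)^2.$$

Let

$$\chi(s)=\max_{1/2\le\lambda\le1}\Big(\lambda s-\frac{(1-\lambda)^2}2\Big).$$

Its derivative is $1$-Lipschitz, takes values in $[1/2,1]$, and equals $1+s$ on $[-1/2,0]$. Put

$$F_l(w,z,t)=\sum_{i=0}^{q-1}w_i+\frac{|w'|^2}8-\eta l+\rho\Big(\chi(z+\psi_l(w,t))+\frac\varepsilon{2r^2}|t|^2+\frac{\sqrt\varepsilon}r\langle\alpha_q,t\rangle\Big).$$

The function $F_l$ is convex. To see this, put $\xi=\sum_{i=1}^{q-1}w_i\alpha_i$, so that $|\xi|\le|w'|/8$. Then $F_l$ is a supremum of quadratic polynomials whose quadratic parts are

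$$\frac{|w'|^2}8+\frac\eta{2r^2}|t|^2+\lambda\Big(\frac{\sqrt\eta}r\langle\xi,t\rangle-\frac\varepsilon{2r^2}|\xi|^2\Big)\ \ge\ \frac{|w'|^2}8-|\xi|^2\ \ge\ 0.$$

The function $\frac12\operatorname{dist}(\cdot,r\mathbb Z^d)^2$ is $r\sqrt d/2$-Lipschitz. Hence $|\psi_{l+1}-\psi_l|\le\varepsilon/8$, which gives $F_{l+1}\le F_l$. For the same reason, $\rho\psi_l$ is $\sqrt\eta/8$-Lipschitz in each $w_i$. So on $[-1,1]^n$:

(a) $F_l$ is $C$-Lipschitz and nondecreasing in each $w_i$;

(b) for fixed $w$, the function $F_l/\rho$ is $C$-Lipschitz in $(z,t)$ and has derivative at least $1/2$ in $z$.

Our system consists of the functions $-w_0,\dots,-w_{q-1}$ and the quasiconvex function

$$f(x)=\inf\{l\in\mathbb Z\mid l\ge0,\ F_l(x)\le0\}.$$

*Step 2. The feasible sets.* Consider the indices $\kappa\in\mathbb Z^{q+1}$ with

$$0\le\kappa_0\le b/\eta,\qquad0\le\kappa_i\le b/\sqrt\eta\quad(0<i<q),\qquad0\le\kappa_q\le b/\sqrt\varepsilon.$$

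Their number $\Lambda$ satisfies

$$\Lambda\ge c\,\eta^{-(q+1)/2}\varepsilon^{-1/2}.\tag{11}$$

Given $\kappa$, put

$$l=\kappa_0,\qquad w_i=\kappa_i\sqrt\eta\quad(0<i<q),\qquad \lambda=(1+\kappa_q\sqrt\varepsilon)^{-1}.$$

Choose $t\in(\tau_l(w)+r\mathbb Z^d)\cap[0,b)^d$. There are $J=\Lambda(b/r)^d$ pairs $(\kappa,t)$, which we call instances.

For an instance, put $z=\lambda-1-|t|^2/2$, so that $\chi'(z+\psi_l(w,t))=\lambda$. Determine $w_0$ by $F_l(w,z,t)=0$. All coordinates are $O(b)$, so $(w,z,t)\in\frac14\mathbb B$. Let

$$A=\{(\tilde w,\tilde z,\tilde t)\in\mathbb B\mid F_l(\tilde w,\tilde z,\tilde t)\le0,\ \forall i,\ \tilde w_i\ge w_i\},\qquad x=(w,z+\varepsilon,t).$$

Then $A$ is a feasible set. By (b), $F_l(w,z-\frac14,t)\le-\rho/8$. Adding $c\rho$ to each $w_i$ and using (a), we see that $A$ is $c\rho$-thick.

By (a), every point of $A$ satisfies $F_l(w,\tilde z,\tilde t)\le0$, while $F_l(x)\ge\rho\varepsilon/2$. Hence (b) gives $\operatorname{dist}(x,A)>c\varepsilon$. So an admissible set $U$ must contain, for each instance, a vector $u$ with $\langle u,x\rangle>h_A(u)$.

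*Step 3. The slope of such a vector.* Put

$$g=\frac\varepsilon{r^2}t+\frac{\sqrt\varepsilon}r\alpha_q,\qquad\sigma=t+\frac g\lambda.$$

For small $b$, we have $|\sigma|\le1$ and $r|g|\le\sqrt\varepsilon$.

Let $v\in\mathbb R^d$ with $|v|\le r/2$. Then $\psi_l(w,t+v)=|t|^2/2+\langle t,v\rangle$. When we pass from $(w,z,t)$ to $(w,z-\langle\sigma,v\rangle,t+v)$, the argument of $\chi$ changes by $\Delta=-\langle g,v\rangle/\lambda$, and $|\Delta|\le\sqrt\varepsilon$. At the new point,

$$\frac{F_l}\rho\le\lambda\Delta+\frac{\Delta^2}2+\langle g,v\rangle+\frac\varepsilon{2r^2}|v|^2\le\varepsilon.$$

By (b), the point $(w,z-\langle\sigma,v\rangle-2\varepsilon,t+v)$ belongs to $A$.

If $u=(u_w,u_z,u_t)$ satisfies $\langle u,x\rangle>h_A(u)$, it follows that

$$\langle u_t-u_z\sigma,v\rangle<3\varepsilon u_z\qquad(|v|\le r/2).$$

Thus $u_z>0$ and $|u_t/u_z-\sigma|<6\varepsilon/r$. Call two instances close if their vectors $\sigma$ differ by less than $12\varepsilon/r$. Instances served by the same $u$ are close.

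*Step 4. Few instances are close.* Choose $\alpha_0,\dots,\alpha_q$ and $\tau$ independently and uniformly. With $\mu=1+\varepsilon/(r^2\lambda)\in[1,3]$, we have

$$\sigma=\mu t+\frac{\sqrt\varepsilon}r\alpha_q+\frac\varepsilon r\kappa_q\alpha_q.$$

Fix $\kappa$, $\kappa'$ and one of the $(b/r)^d$ grid cubes of side $r$ in $[0,b)^d$. Let $(\kappa,t)$ be the instance with $t$ in this cube. Because of $\tau$, the point $t$ is uniform in the cube and independent of the $\alpha_i$.

If $(\kappa',t')$ is close to $(\kappa,t)$, then

$$\Big|t'-\frac\mu{\mu'}t+\frac\varepsilon r\,\frac{\kappa'_q-\kappa_q}{\mu'}\alpha_q\Big|<\frac{12\varepsilon}r\le12r.$$

So there are at most $C$ such points $t'$. Moreover,

$$t'-t\in\frac\varepsilon r\sum_{i<q}(\kappa'_i-\kappa_i)\alpha_i+r\mathbb Z^d.$$

Hence such a point $t'$ can exist only if

$$\sum_{i<q}(\kappa'_i-\kappa_i)\alpha_i+\frac{\kappa'_q-\kappa_q}{\mu'}\alpha_q\tag{12}$$

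lies within distance $12$ of $\frac r\varepsilon(\frac\mu{\mu'}-1)t+\frac{r^2}\varepsilon\mathbb Z^d$.

Let $j=\max_i|\kappa'_i-\kappa_i|\ge1$. Condition on $t$ and on all the $\alpha_i$ except one whose index attains this maximum. Then (12) is uniform in a cube of side at least $j/(12n)$. So the probability of the event is at most $C(1/j+\varepsilon/r^2)^d$.

For each $j$, there are at most $Cj^q$ indices $\kappa'$, and $\sum_jj^{q-d}<\infty$ because $d\ge q+2$. Therefore the expected number of ordered close pairs, equal pairs included, is at most

$$CJ\big(1+\Lambda(\varepsilon/r^2)^d\big).$$

Fix an outcome satisfying this bound, and assign each instance to a vector of $U$ which serves it. By the Cauchy–Schwarz inequality, the number of close pairs is at least $J^2/|U|$. Hence

$$|U|\ge c\min\{\Lambda r^{-d},(r/\varepsilon)^d\}.$$

Finally, put $r_0=\min\{b,\sqrt\varepsilon\Lambda^{1/(2d)}\}$ and $r=b/\lfloor b/r_0\rfloor\in[r_0,2r_0]$. By (11),

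$$|U|\ge c\min\{\sqrt\Lambda\,\varepsilon^{-d/2},\varepsilon^{-d}\}\ge c\,\Phi_q.\qquad\square$$

We now combine the upper and lower bounds.

**Theorem 7.** Let $n\ge2$ and $m\ge1$ be fixed, and let $0<\varepsilon\le c$ and $0\le\rho\le c$.

(i) If $m\ge n/2-1$, then
$$c\,\Phi\le N(m,\varepsilon,\rho)\le C\,\Phi\log^2(2/\varepsilon).$$

(ii) If $m\ge2$, then
$$c\,\varepsilon^{-\max\{n/2,n-2\}}\le N(m,\varepsilon,0)\le C\,\varepsilon^{-\max\{n/2,n-2\}}.$$

(iii) If $m\ge n$ and $\rho>0$, then
$$c\,(\rho\varepsilon)^{-n/2}\le N'(m,\varepsilon,\rho)\le C\,(\rho\varepsilon)^{-n/2}.$$

*Proof.* If $2q+3>n$, then $\Phi_q\le\varepsilon^{-n/2}$. If $2q+3\le n$, then every integer $m\ge n/2-1$ satisfies $m\ge q+1$. So (i) follows from Theorems 4, 5 and 6.

Statement (ii) follows from Theorems 3 and 5, together with Theorem 6 for $q=1$ when $n\ge5$. Statement (iii) follows from Theorems 2 and 5. $\square$

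We close the section with some consequences. Let $\rho=\varepsilon^a$ with $a>0$, and let $m\ge n/2-1$. As $\varepsilon\to0$, we have $N=\varepsilon^{-E(a)+o(1)}$, where

$$E(a)=\max\left\{\frac n2,\ \max_{1\le q\le n-1}\min\left\{\frac n2+\frac{a(q+1)-q}4,\ n-q-1\right\}\right\}.$$

This function can have several flat parts. For $n=7$, its graph has the corners

$$(\tfrac12,\tfrac72),\quad(1,\tfrac{15}4),\quad(\tfrac43,4),\quad(\tfrac32,4),\quad(\tfrac72,5).$$

For $n\ge5$, the exponent is $n/2$ exactly when $a\le1/2$, and is $n-2$ exactly when $a\ge n-7/2$. These two thresholds hold for every $m\ge2$, because the term $q=1$ needs only two constraints.

By (ii), the number of directions sampled from the whole dual set stays bounded as $\rho\to0$. By (iii), this fails for $m\ge n$ if the constraints are sampled separately.

Two questions remain open. We do not know whether a logarithmic factor is necessary in (i). For $2\le m<n/2-1$, Theorem 6 supplies only the terms with $q<m$, and we have not determined the exponent for all $a$.

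## 5. Application to quasiconvex minimization problem

In this section, we interpret the bounds as sizes of dual problems. Let $A$ be a $\rho$-thick feasible set with $\rho>0$, and move the origin into its interior. Let $k:\mathbb R^n\to\mathbb R$ be quasiconvex and $1$-Lipschitz, and let $S$ be $A^U$ or $\bigcap_iL_i^U$. Consider

$$
(P)\ \begin{cases}\text{minimize }k(x),\\ \text{subject to }x\in A,\end{cases}
\qquad
(D_U)\ \begin{cases}\text{maximize }-1-k^\nu_{-1}(-v),\\ \text{subject to }v\in S^*.\end{cases}
$$

The second problem is the dual problem of [15, Section 5] restricted to a polytope. By the proof of Theorem 1, its value is $\inf_Sk$. Hence $S\subset A_\varepsilon$ implies

$$0\le\operatorname{val}(P)-\operatorname{val}(D_U)\le\varepsilon.\tag{13}$$

Conversely, suppose that (13) holds for all linear functions $k$ of norm one. Then $h_S\le h_A+\varepsilon$ on the unit sphere, that is, $S\subset A_\varepsilon$.

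Therefore $N(m,\varepsilon,\rho)$ and $N'(m,\varepsilon,\rho)$ are exactly the worst-case numbers of directions for which the two forms of $(D_U)$ have duality gap at most $\varepsilon$, simultaneously for all $\rho$-thick feasible sets and all such objectives. In particular, the lower bounds in Theorem 7 hold already for linear objectives.
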